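# Uncorrected homogeneity tests are valid in divisive U-statistical clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UHClust algorithm of Valk and Cybis splits a sample recursively and tests each resulting group for homogeneity. Below the root, the groups are chosen from the data but tested as if they had been fixed in advance. We show that, in the High Dimension Low Sample Size (HDLSS) limit, this selection can only make the test statistic stochastically smaller. With consistent variance estimates, the probability of $j$ or more false splits is asymptotically at most $\{-\log(1-\alpha)\}^j$, for any number of populations and with no separation condition. For large groups, an exact selective correction would not change the critical value to first order. For bisecting $k$-means on normal data, uncorrected tests are valid in every dimension and also give confidence bounds for the heterogeneity of each node. Counterexamples show that validity can fail without the Gaussian limit, for agglomerative trees, and for studentized statistics.

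## 1 Introduction

Significance clustering methods attach a test to each node of a dendrogram. The group at the root is the whole sample, but every other group exists only because of the data on which it is then tested. Are the p-values printed at the inner nodes valid? We answer this question for UHClust, the divisive method of Valk and Cybis (2018), which is built on the U-statistic $B_n$ of Pinheiro et al. (2009) and the homogeneity test of Cybis et al. (2018).

UHClust takes its family-wise error rate (FWER) adjustment from Kimes et al. (2017), who take it from Meinshausen (2008). That adjustment requires a valid p-value at each node. Kimes et al. observe that their p-value is valid at the root, and extend this to homogeneous subtrees by a remark that does not account for selection. The gap is real: we give an example in which every test has the correct size for a fixed group and yet the FWER tends to one.

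Later work removes the effect of selection by changing the test. Gao et al. (2024) show that classical tests for a difference between cluster means fail after clustering. They, Chen and Witten (2023), Yun and Barber (2023) and Chen and Gao (2026) replace such tests by conditional ones. Chakravarti et al. (2019) split the sample. Closest to our problem, Wu et al. (2025) obtain valid homogeneity tests along an agglomerative dendrogram of normal data, by randomizing the merges and correcting each p-value for the earlier ones.

For UHClust we find that no correction, randomization or sample splitting is needed. The event that a group is selected is a union of convex sets, each invariant under permutations of that group. These sets are not symmetric about the origin, so the correlation inequality of Royen (2014), used in post-selection testing by Heller et al. (2019), does not apply. However, invariance places the barycenters of their relevant sections at the origin, and Nakamura and Tsuji (2025) have proved that this is enough. Their inequality is the main analytic input of this paper.

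Two restrictions should be kept in mind. We assume that each split is an exact maximizer, as in the definition of the algorithm. We also require a variance estimate that is consistent as the dimension grows. The estimate of Valk and Cybis, which permutes whole observations, is not consistent for fixed sample size and is not covered. Permuting each coordinate separately gives one that is.

The paper is organized as follows. Section 2.1 recalls the algorithm and Section 2.2 gives a general selection inequality. Section 2.3 derives error control for UHClust, Section 2.4 shows that little would be gained by correcting, and Section 2.5 treats finite dimension. Section 3 presents the counterexamples and Section 4 two fully data-driven procedures. The theorems and propositions are proved in the supplementary material at the end.

## 2 Methods

### 2.1 U-statistics based hierarchical clustering

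Let $X_1,\dots,X_n$ be independent $L$-dimensional vectors. Each belongs to one of an unknown number of populations, and members of a population share a distribution. A group $G\subset\{1,\dots,n\}$ is *homogeneous* if it lies within one population. For a symmetric kernel $\phi$, let $D=(D_{ij})_{i<j}$ with $D_{ij}=\phi(X_i,X_j)$.

Let $G$ have $m\ge4$ elements. A *split* $s=\{S_1,S_2\}$ divides $G$ into nonempty parts of sizes $m_1\le m_2$, and we write $|s|=m_1$. The statistic of Valk and Cybis is

$$
B_G(s)=\begin{cases}\dfrac{m_1m_2}{m(m-1)}\,\big(2U^{(1,2)}-U^{(1)}-U^{(2)}\big), & m_1\ge2,\\[2mm] \dfrac1m\,\big(U^{(1,2)}-U^{(2)}\big), & m_1=1,\end{cases}\tag{1}
$$

where $U^{(g)}$ is the mean of $D_{ij}$ within $S_g$ and $U^{(1,2)}$ is the mean between the parts. We write $B_G(s;D)$ when the argument matters.

The statistic is linear in $D$, and the coefficient of $D_{ij}$ is positive exactly when $s$ separates $i$ from $j$. Different splits therefore give different linear forms. It vanishes when $D$ is constant on the pairs of $G$. Averaging over relabellings shows that its mean over the splits of a given size is zero.

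Given thresholds $c(G,k)$, a split is *significant* if $B_G(s)>c(G,|s|)$.

> **UHClust Algorithm**
>
> 1. Put $\{1,\dots,n\}$ on the waiting list.
> 2. Remove the waiting group $G$ that contains the smallest index.
> 3. If $G$ has a significant split, divide it by the significant split with the largest $B_G(s)$, and add the parts with at least four elements to the list.
> 4. Return to step 2 until the list is empty.

The *history* $h$ at a given step lists the groups tested so far and how each was divided, if at all. It *leads to* $G$ if it has positive probability and $G$ is tested next. Let $V$ be the number of homogeneous groups that are divided, so that the FWER is $\mathbb P(V\ge1)$.

Valk and Cybis test $G$ at level

$$\alpha_G=\alpha\,\frac{m-1}{n-1},\qquad\text{using}\qquad c(G,k)=q_G\sqrt{\hat v(G,k)}.\tag{2}$$

Here $\hat v(G,k)$ estimates the null variance of $B_G(s)$ for $|s|=k$. For $m<30$, $q_G$ solves $\Phi(q_G)^{m^*}=1-\alpha_G$ with $m^*=2^{m-1}-1$. For $m\ge30$ it comes from a Gumbel approximation, recalled in Section S3. Throughout, $0<\alpha\le1/2$.

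### 2.2 Selection by an invariant convex set

Let $\mathcal G$ be a finite group of orthogonal maps of $\mathbb R^d$. Its average $P=|\mathcal G|^{-1}\sum_{\pi\in\mathcal G}\pi$ is the orthogonal projection onto the fixed vectors. Put $Q=I-P$ and $W=Q\mathbb R^d$. In our applications $\mathcal G$ permutes the members of the group being tested.

**Theorem 1.** Let $Z\sim N(\theta,\Gamma)$, where $\Gamma$ is nonsingular and commutes with $\mathcal G$. Let $K$ be a $\mathcal G$-invariant Borel set with $\mathbb P(Z\in K)>0$ such that $K\cap(z+W)$ is convex for every $z$. Let $T:\mathbb R^d\to\mathbb R$ be convex and $\mathcal G$-invariant, with $T(z)=T(Qz)$.

(a) If $Q\theta=0$, then for every $x$,
$$\mathbb P\big(T(Z)>x\mid Z\in K\big)\le\mathbb P\big(T(Z)>x\big).$$

(b) If $T(z+y)\le T(z)+\Lambda\|\Gamma^{-1/2}y\|$ for all $z,y$, then for every $\theta$ and $x$,
$$\mathbb P\big(T(Z)>x+\Lambda\|\Gamma^{-1/2}Q\theta\|\;\big|\;Z\in K\big)\le\mathbb P\big(T(Z-\theta)>x\big).$$

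Proof: Section S1.

### 2.3 Significance at selected nodes (UHClust)

As $L$ grows, $D$ is approximately normal under mild conditions on the data. We first treat the limiting model. For a homogeneous group $G$ fixed in advance, let $p_G$ be the probability that it has a significant split, and let

$$T_G=\max_s\frac{B_G(s)}{\sqrt{\operatorname{Var}B_G(s)}}$$

be the homogeneity test statistic.

**Theorem 2.** Let $D$ be normal with nonsingular covariance, and suppose that its law is unchanged by permuting the members of any population. Run UHClust with any nonrandom thresholds. If a history $h$ leads to a homogeneous group $G$, then

$$\mathbb P(T_G>x\mid h)\le\mathbb P(T_G>x)\ \text{ for all }x,\qquad\mathbb P(G\text{ is divided}\mid h)\le p_G.\tag{3}$$

If $p_G\le\alpha(|G|-1)/(n-1)$ for every homogeneous $G$, where here $\alpha$ may be any number in $(0,1)$, then

$$\mathbb P(V\ge j)\le\alpha^j,\qquad j=1,2,\dots\tag{4}$$

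Proof: Section S2.

The theorem does not require the earlier splits to be correct. The group $G$ may be a fragment of a population, or the product of an earlier false rejection. For $j=1$, the bound is attained when there is one population and the root test has size $\alpha$.

We now return to the original data. Fix $n$ and the population memberships, and let the distributions depend on $L$.

**Theorem 3.** Suppose that, for some constants $a_L>0$, the following hold as $L\to\infty$.

(i) $(D-\mathbb ED)/a_L$ converges in distribution to a centered normal vector $\xi$ with nonsingular covariance.

(ii) There are constants $v_L(G,k)$ with $\sqrt{\hat v(G,k)}-\sqrt{v_L(G,k)}=o_{\mathbb P}(a_L)$ for all $G$ and $k$. For homogeneous $G$, $v_L(G,|s|)/a_L^2\to\operatorname{Var}B_G(s;\xi)$.

Then UHClust with the thresholds (2) satisfies

$$\limsup_{L\to\infty}\mathbb P(V\ge j)\le\{-\log(1-\alpha)\}^j,\qquad j=1,2,\dots$$

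With $q_G=\Phi^{-1}(1-\alpha_G/m^*)$ instead, the bound is $\alpha^j$.

Proof: Section S3.

At $\alpha=0.05$, the critical values of Valk and Cybis thus give an asymptotic FWER of at most $0.0513$. No condition is placed on $\mathbb ED$. The populations may be far apart, barely detectable or indistinguishable, and their covariances may differ.

### 2.4 Size of the selection effect

Inequality (3) leaves open whether the uncorrected test is very conservative. Let $x_G$ be the upper $\alpha_G$-quantile of $T_G$, and let $x_G(h)$ be the same quantile given the history. The latter is the critical value of an exact selective test, and it depends on unknown parameters.

**Theorem 4.** Consider any sequence of models and thresholds as in Theorem 2, with $n\to\infty$. Fix $\alpha\le 1/2$ and $\delta,\varepsilon\in(0,1)$. With probability tending to one, every homogeneous group $G$ that is tested and has $|G|\ge\delta n$ satisfies

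$$(1-\varepsilon)\,x_G\le x_G(h)\le x_G,$$

where $h$ is the history that led to it.

Proof: Section S4.

### 2.5 Finite dimension and non-homogeneous groups

Take the squared Euclidean kernel and replace the within-group U-statistics in the first line of (1) by V-statistics. The result is proportional to the square of

$$R_G(s)=\sqrt{m_1m_2/m}\;\|\bar X_{S_1}-\bar X_{S_2}\|.$$

Put $R_G=\max_sR_G(s)$. Bisecting $k$-means divides a group of at least two elements at the maximizer whenever $R_G$ exceeds a nonrandom threshold $c(G)$. For this variant no limit is needed. We can also cover nodes that are not homogeneous, which are the typical ones when populations overlap.

**Theorem 5.** Let $X_i\sim N(\mu_i,\Sigma)$ be independent, with arbitrary means. Suppose that $\Sigma$ is nonsingular, with largest eigenvalue $\lambda$. Let $r_m(a)$ be the upper $a$-quantile of $R_G$ for $m$ independent $N(0,\Sigma)$ vectors, and put

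$$\Delta_G^2=\lambda\sum_{i\in G}(\mu_i-\bar\mu_G)^{\top}\Sigma^{-1}(\mu_i-\bar\mu_G).$$

For all $n$, $L$ and $a\in(0,1)$, and every history $h$ of bisecting $k$-means leading to a group $G$ of size $m$,

$$\mathbb P\big(\Delta_G\ge R_G-r_m(a)\;\big|\;h\big)\ge1-a.\tag{5}$$

In particular, (4) holds when $c(G)=r_{|G|}(\alpha_G)$. Inequality (5) also holds for any cluster $G$ of an optimal $k$-means partition, conditionally on that partition.

Proof: Section S5.

When $\Sigma=\sigma^2I$, $\Delta_G^2$ is the sum of squares of the true means within the node. Thus the excess of $R_G$ over its ordinary critical value is a post-selection lower confidence bound for the heterogeneity of the node.

## 3 Counterexamples

### 3.1 Dissimilarities that are not normal

One might suspect that Theorem 2 holds simply because clustering produces tight groups. The next example shows otherwise.

Let $L=1$ and $\phi(x,y)=(x-y)^2$. The first population has $20N$ members, with law $F$ giving probabilities $0.9,\,0.05,\,0.05$ to the values $0,\,2,\,4$. The second has $N$ members, all equal to $-3$. For every $k$, let $c(G,k)$ be the exact upper $\alpha_G$-quantile of $\max_sB_G(s)$ for $|G|$ independent draws from $F$.

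**Proposition 1.** In this example $p_G\le\alpha_G$ for every homogeneous $G$, but the FWER of UHClust tends to one as $N\to\infty$.

Proof: Section S6.

### 3.2 Agglomerative trees

Let the $D_{ij}$ be independent standard normals. Up to location and scale, this is the HDLSS limit of Hamming distances between vectors of fair coin tosses. There is one population, and Theorem 2 applies to the divisive tree. Now build the tree by single linkage instead.

**Proposition 2.** For fixed $M\ge6$, the minimum of $T_G$ over the single linkage clusters with $4\le|G|\le M$ tends to infinity in probability as $n\to\infty$.

Proof: Section S6.

Such clusters always exist, since the first cluster formed with more than three elements has at most six. At any fixed level, the uncorrected test rejects all of them with probability tending to one.

### 3.3 Studentized statistics

Convexity of $T$ cannot be dropped. Split a large $N(0,1)$ sample by 2-means, and test each part with $R_G^2/\sum_{i\in G}(X_i-\bar X_G)^2$. For a fresh normal sample this ratio tends to $2/\pi\approx0.637$.

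The first cut tends to zero (Pollard, 1981), so each part is asymptotically half-normal. Put $p=2\{1-\Phi(1)\}$. Cutting a part at $|x|=1$ already gives a limiting ratio of

$$\frac{\{2\Phi'(1)-p\sqrt{2/\pi}\}^2}{p(1-p)(1-2/\pi)}\approx0.676.$$

Both parts are therefore rejected with probability tending to one. This quantifies a warning of Kimes et al. (2017) about testing half of a normal cluster.

The same issue arises for the resampling variance of Valk and Cybis, which is the mean of $B_G(s)^2$ over splits of one size. That mean is convex and invariant, so the proof of Theorem 2 shows that selection shrinks it too. We do not know whether UHClust controls the FWER with this estimate.

## 4 Applications

### 4.1 Independent genetic markers

Let $D=\sum_{\ell=1}^LD^{(\ell)}$, where $D^{(\ell)}_{ij}=\phi^*(X_{\ell i},X_{\ell j})$ and the coordinates are independent. Suppose that the fourth moments of the $D^{(\ell)}_{ij}$ are uniformly bounded, as they are for genotype counts, and that $\operatorname{Cov}(D)/L$ has a nonsingular limit. Define

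$$\hat v(G,k)=\sum_{\ell=1}^L\operatorname*{mean}_{|s|=k}B_G(s;D^{(\ell)})^2.$$

This is the variance of $B_G(s)$ when each coordinate is permuted separately within $G$.

Lyapunov's theorem gives condition (i) with $a_L=\sqrt L$. Since $\operatorname{Var}\hat v=O(L)$, we have $\sqrt{\hat v}-\sqrt{\mathbb E\hat v}=O_{\mathbb P}(L^{1/4})$. For homogeneous $G$, each $B_G(s;D^{(\ell)})$ has mean zero and a law depending on $s$ only through $|s|$, so $\mathbb E\hat v=\operatorname{Var}B_G(s)$. This gives condition (ii). Hence Theorem 3 applies to a procedure that uses no knowledge of the distributions.

### 4.2 Normal data with unknown noise level

In Theorem 5 let $\Sigma=\sigma^2I$ with $\sigma$ unknown. Let $\hat\sigma^2$ be $\sum_i\|X_i-\bar X\|^2$ divided by the lower $\beta$-quantile of $\chi^2_{(n-1)L}$. A noncentral chi-squared variable is stochastically larger than a central one, so $\mathbb P(\hat\sigma<\sigma)\le\beta$.

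When $\hat\sigma\ge\sigma$, every division made using $\hat\sigma$ is also made using $\sigma$. The FWER is therefore at most $\alpha+\beta$, for all $n$, all $L$ and all means.

## Supplementary material

### S1 Proof of Theorem 1

Let $\gamma$ be the standard normal measure on a Euclidean space. We use two known results.

**Correlation inequality** (Nakamura and Tsuji, 2025). If $f_1,f_2\ge0$ are log-concave and $\int yf_i(y)\,d\gamma(y)=0$ for $i=1,2$, then

$$\int f_1f_2\,d\gamma\ge\int f_1\,d\gamma\int f_2\,d\gamma.\tag{6}$$

For indicators of convex sets, which suffice for part (a), this is their Theorem 1.1. The general case is their Theorem 2.4 with Lemma 2.6, applied as in their Section 2.2.

**Variance inequality** (Brascamp and Lieb, 1976). A probability measure with a log-concave density relative to $\gamma$ has covariance at most $I$.

Since $\Gamma^{1/2}$ commutes with $\mathcal G$, we may replace $Z$, $K$ and $T$ by $\Gamma^{-1/2}Z$, $\Gamma^{-1/2}K$ and $T\circ\Gamma^{1/2}$. So assume $\Gamma=I$. Then $Y=QZ$ is independent of $PZ$. It is enough to prove both bounds conditionally on $PZ=z$ and $Z\in K$. Let $\gamma$ be the standard normal measure on $W$, and put

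$$K_z=\{y\in W:z+y\in K\},\qquad C=\{y\in W:T(y)\le x\}.$$

We may assume $\gamma(K_z)>0$. Both sets are convex and $\mathcal G$-invariant. The vectors $\int_{K_z}y\,d\gamma$ and $\int_Cy\,d\gamma$ are therefore fixed by $\mathcal G$. They lie in $W$, so they are zero.

If $Q\theta=0$, then $Y\sim\gamma$, and (6) gives $\gamma(C\cap K_z)/\gamma(K_z)\ge\gamma(C)=\mathbb P(T(Z)\le x)$. This proves (a).

For $\eta\in W$, let $\nu_\eta$ be the probability measure proportional to $1_{K_z}(y)e^{\langle\eta,y\rangle}d\gamma(y)$, and let $b(\eta)$ be its mean. We have shown that $b(0)=0$. The derivative of $b$ is the covariance of $\nu_\eta$, which has norm at most one. Hence $\|b(\eta)\|\le\|\eta\|$.

Take $\eta=Q\theta$ and $b=b(\eta)$, so that $\nu_\eta$ is the conditional law of $Y$. Then $Y-b$ has mean zero. Its density relative to $\gamma$ is proportional to $1_{K_z}(y+b)e^{\langle\eta-b,y\rangle}$, which is log-concave. By (6), $Y-b\in C$ with conditional probability at least $\gamma(C)=\mathbb P(T(Z-\theta)\le x)$. On this event,

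$$T(Z)=T(Y)\le x+\Lambda\|b\|\le x+\Lambda\|Q\theta\|.$$

This proves (b). ∎

### S2 Proof of Theorem 2

Let $\mathcal G$ be the permutations of $G$, acting on $D$ by relabelling pairs. The law of $D$ is invariant, so its mean is fixed by $\mathcal G$ and its covariance commutes with $\mathcal G$. Ties between splits have probability zero and are ignored.

The event $h$ is an intersection of events, one for each group $A$ already tested. If $A$ was not divided, its event is the polyhedron

$$B_A(s)\le c(A,|s|)\quad\text{for all }s.$$

If $A$ was divided by $s_A$, its event is

$$B_A(s_A)>c(A,|s_A|),\qquad B_A(s)\le\max\{B_A(s_A),\,c(A,|s|)\}\quad\text{for all }s.$$

This set need not be convex. Partition it according to the value of $J_A=\{k:c(A,k)<B_A(s_A)\}$, which contains $|s_A|$. The piece on which $J_A=J$ is the polyhedron

$$
\begin{aligned}
&B_A(s_A)>c(A,k)\ \ (k\in J), &&B_A(s_A)\le c(A,k)\ \ (k\notin J),\\
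&B_A(s)\le B_A(s_A)\ \ (|s|\in J),\qquad &&B_A(s)\le c(A,|s|)\ \ (|s|\notin J).
\end{aligned}
$$

Each $A$ is either disjoint from $G$, or was divided with $G$ inside one part. So every $\pi\in\mathcal G$ permutes the splits of $A$ of each size, and fixes $s_A$ when there is one. All the polyhedra above are therefore $\mathcal G$-invariant. Intersecting them over $A$ writes $h$ as a finite disjoint union of invariant convex sets $K$.

Both $T_G$ and $\max_s\{B_G(s)-c(G,|s|)\}$ are convex invariant functions of $D$. The vector $PD$ is constant on the pairs of $G$, so $B_G(s;D)=B_G(s;QD)$. Applying Theorem 1(a) on each $K$ of positive probability and averaging proves (3).

For (4) we adapt the counting argument of Meinshausen (2008). Let $G_\tau$ be the group tested at step $\tau$. Let $I_\tau$ indicate that this step takes place, that $G_\tau$ is homogeneous, and that exactly $j-1$ homogeneous groups have been divided before it. Both are determined by the history before step $\tau$. By (3),

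$$\mathbb P(V\ge j)=\sum_\tau\mathbb E\big[I_\tau\,1\{G_\tau\text{ is divided}\}\big]\le\frac{\alpha}{n-1}\,\mathbb E\sum_\tau I_\tau(|G_\tau|-1).$$

Among the groups with $I_\tau=1$, only the last can be divided. An undivided group is disjoint from every group tested later, so these groups are pairwise disjoint. There are none unless $V\ge j-1$. The last sum is thus at most $(n-1)1\{V\ge j-1\}$, and $\mathbb P(V\ge j)\le\alpha\,\mathbb P(V\ge j-1)$. Induction gives (4). ∎

### S3 Proof of Theorem 3

*Critical values.* We first show that

$$m^*\{1-\Phi(q_G)\}\le-\log(1-\alpha_G).\tag{7}$$

For $m<30$ this follows from $1-u\le-\log u$.

For $m\ge30$, put $z=\sqrt{2\log m^*}>6$ and $l=\log(z\sqrt{2\pi})$, and define $y>0$ by $e^{-y}=-\log(1-\alpha_G)$. The Gumbel critical value of Valk and Cybis is

$$q_G=z+\frac{a y-l-\log\log2}{z},\qquad a=\log\frac{2\log2}{\log(4/3)}>1.$$

It satisfies $q_G\ge z-l/z\ge0.9z$ and $q_G^2/2\ge z^2/2+y-l-\log\log2$. Hence

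$$m^*\{1-\Phi(q_G)\}\le\frac{m^*e^{-q_G^2/2}}{q_G\sqrt{2\pi}}\le\frac{z\log2}{q_G}\,e^{-y}\le e^{-y},$$

which is (7). By convexity, the right side of (7) is at most $\alpha'(m-1)/(n-1)$, where $\alpha'=-\log(1-\alpha)<1$.

*A Gaussian run.* Run the algorithm on $\mathbb ED/a_L+\xi$. Use the thresholds $q_G\{\operatorname{Var}B_G(s;\xi)\}^{1/2}$ for homogeneous groups, and $q_G\sqrt{v_L(G,|s|)}/a_L$ for the others. Both $\mathbb ED$ and the law of $\xi$ inherit the permutation invariance of $D$. A union bound and (7) give $p_G\le\alpha'(m-1)/(n-1)$. By Theorem 2, this run has $\mathbb P(V\ge j)\le(\alpha')^j$ for every $L$.

*Comparison.* Divide the actual dissimilarities and thresholds by $a_L$. By (i), (ii) and Skorokhod's representation, the two runs can be coupled so that their inputs and thresholds differ by $o_{\mathbb P}(1)$.

Each run is determined by the signs of the finitely many quantities $B_G(s)-c(G,|s|)$ and $B_G(s)-B_G(t)$ with $s\ne t$. In the Gaussian run each of them is normal, with a positive variance that does not depend on $L$. Whatever its mean, it lies in $[-\varepsilon,\varepsilon]$ with probability $O(\varepsilon)$. The two runs therefore agree with probability tending to one.

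For the alternative choice of $q_G$, the left side of (7) equals $\alpha_G$, and the same argument applies with $\alpha'=\alpha$. ∎

### S4 Proof of Theorem 4

The upper bound follows from (3). For the lower bound we show that no large homogeneous group, however chosen, has an unusually small $T_G$.

*Covariances.* Fix a homogeneous group of size $m$. For $|s|\ge2$, write $B_G(s)=\frac2{m-1}\langle w_s,D\rangle$. The entries of $w_s$ are

$$\frac1m\ \text{ between the parts},\qquad-\frac{m_2}{m(m_1-1)}\ \text{ within }S_1,\qquad-\frac{m_1}{m(m_2-1)}\ \text{ within }S_2.$$

They sum to zero over the pairs containing any given element. By invariance, for pairs $e,e'$ in $G$,

$$\operatorname{Cov}(D_e,D_{e'})=\gamma_0+\gamma_1|e\cap e'|+\gamma_21\{e=e'\}$$

for some constants. The first two terms contribute nothing to the covariance of $B_G(s)$ and $B_G(t)$. The standardized statistics with $|s|\ge2$ thus have the joint law of $\langle\bar w_s,g\rangle$, where $\bar w_s=w_s/\|w_s\|$ and $g$ is standard normal.

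Let $u_s\in\mathbb R^m$ be the unit vector equal to $\sqrt{m_2/(mm_1)}$ on $S_1$ and to $-\sqrt{m_1/(mm_2)}$ on $S_2$. Fix $\eta>0$ and consider splits of one size $k\in[\eta m,m/2]$. As a symmetric matrix with zero diagonal, $w_s$ is within $O(m^{-1/2})$ of $-u_su_s^\top$ in Frobenius norm. So, uniformly,

$$\kappa(s,t):=\langle\bar w_s,\bar w_t\rangle=\langle u_s,u_t\rangle^2+O(m^{-1/2}).\tag{8}$$

If $t$ is uniform, then $\langle u_s,u_t\rangle=m(H-k^2/m)/\{k(m-k)\}$, where the overlap $H$ of the first parts is hypergeometric. Hoeffding's inequality gives

$$\mathbb P(|\langle u_s,u_t\rangle|>x)\le2e^{-\eta mx^2/2}.\tag{9}$$

Let $T_{G,k}$ be the maximum standardized statistic over $|s|=k$.

**Lemma.** For all $\eta,\varepsilon,M>0$, all large $m$ and all $k\in[\eta m,m/2]$,

$$\mathbb P\big(T_{G,k}\le\mathbb ET_{G,k}-\varepsilon\sqrt m\big)\le e^{-Mm}.$$

*Proof.* We follow the superconcentration argument of Chatterjee (2009) for spin glasses, which builds on an idea of Latała. Put $\beta=2\log2/\varepsilon$ and

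$$F(g)=\frac1{\beta\sqrt m}\log\sum_{|s|=k}e^{\beta\sqrt m\langle\bar w_s,g\rangle}.$$

This function is convex, and $0\le F-T_{G,k}\le\varepsilon\sqrt m/2$. Let $\pi_g$ be the law on splits with weights proportional to the summands.

Let $g,g'$ be standard normal vectors with correlation $\rho$. Given them, draw $s,s'$ from $\pi_g$ and $t,t'$ from $\pi_{g'}$, all independently. Write $\mathbb E_\rho$ for the overall expectation. The Hermite expansion of $F$ gives

$$\psi(\rho):=\mathbb E_\rho\kappa(s,t)=\mathbb E\langle\nabla F(g),\nabla F(g')\rangle=\sum_{i\ge0}\psi_i\rho^i,\qquad\operatorname{Var}F=\sum_{i\ge0}\frac{\psi_i}{i+1},$$

with $\psi_i\ge0$ and $\sum_i\psi_i\le1$. For any function $f$, Gaussian integration by parts gives

$$\frac d{d\rho}\mathbb E_\rho f(s,t)=\beta^2m\,\mathbb E_\rho\big[f(s,t)\{\kappa(s,t)-\kappa(s,t')-\kappa(s',t)+\kappa(s',t')\}\big].$$

The four pairs on the right have the same law. If bounded variables $U,U'$ have the same law and $a>0$, then $\mathbb E[e^{aU}U']\le\mathbb E[e^{aU}U]$, because $ae^{aU}(U'-U)\le e^{aU'}-e^{aU}$. For $f=e^{a|\kappa|}$ the derivative is therefore at most $4\beta^2m\,\mathbb E_\rho[|\kappa|f]$. It follows that

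$$\rho\mapsto\mathbb E_\rho\exp\{(\eta/4-4\beta^2\rho)\,m|\kappa(s,t)|\}$$

is nonincreasing on $[0,\rho_0]$, where $\rho_0=\min\{1/2,\,\eta/(32\beta^2)\}$.

At $\rho=0$ the splits $s$ and $t$ are independent, and uniform by symmetry. By (8) and (9), the expectation there is at most $3e^{O(\sqrt m)}$. Jensen's inequality now gives $\psi(\rho_0)=O(m^{-1/2})$. Hence each $\psi_i$ tends to zero, and $\operatorname{Var}F\to0$ uniformly in $k$.

Paouris and Valettas (2018) prove that a convex function of a standard normal vector satisfies $\mathbb P(F\le\mathbb EF-y\sqrt{\operatorname{Var}F})\le e^{-c_1y^2}$ for $y>1$, with $c_1>0$ absolute. The event in the lemma implies $F\le\mathbb EF-\varepsilon\sqrt m/2$. Its probability is thus at most $\exp\{-c_1\varepsilon^2m/(4\operatorname{Var}F)\}$, which proves the lemma. ∎

*Completion of the proof.* By (9) and greedy selection, there are exponentially many splits of size $\lfloor m/2\rfloor$ with pairwise $|\langle u_s,u_t\rangle|\le1/2$. By (8) and Sudakov's minoration, $\mathbb ET_{G,\lfloor m/2\rfloor}\ge c_2\sqrt m$ for large $m$, with $c_2>0$ absolute.

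Let $k$ maximize $\mathbb ET_{G,k}$. Since $\mathbb ET_{G,k}\le\{2\log\binom mk\}^{1/2}$, we have $k\ge\eta m$ for an absolute $\eta>0$. Gaussian concentration and a union bound over the sizes give

$$x_G\le\mathbb ET_{G,k}+\sqrt{2\log(m/\alpha_G)}.$$

For $m\ge\delta n$ and large $n$, therefore, $(1-\varepsilon)x_G\le\mathbb ET_{G,k}-\varepsilon c_2\sqrt m/2$.

Let $\mathcal E$ be the event that $T_G\le(1-\varepsilon)x_G$ for some homogeneous $G$ with $|G|\ge\delta n$. The lemma with $M=2/\delta$ gives $\mathbb P(\mathcal E)\le2^ne^{-2n}\le e^{-n}$. If $h$ leads to such a group and $x_G(h)<(1-\varepsilon)x_G$, then $\mathbb P(\mathcal E\mid h)\ge1-\alpha_G\ge1/2$. There are at most $n$ steps, so by Markov's inequality such a history occurs with probability at most $2ne^{-n}$. ∎

### S5 Proof of Theorem 5

Apply Theorem 1 to the $n\times L$ data matrix $X$, with $\mathcal G$ permuting the rows in $G$. The covariance of $X$ commutes with $\mathcal G$, whatever the means. The projection $P$ replaces the rows in $G$ by their average.

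Each $R_A(s)$ has the form $\|X^\top u\|$ for a unit vector $u$, so it is convex. Ties have probability zero, because $R_A(s)^2-R_A(t)^2$ is a nonzero polynomial for $s\ne t$. Up to a null set, $h$ is the set $K$ defined by the following conditions:

- $R_A(s)\le c(A)$ for all $s$, for each undivided $A$;
- $R_A(s_A)>c(A)$ and $R_A(s)\le R_A(s_A)$ for all $s$, for each divided $A$.

As in Section S2, $K$ is invariant. No $s_A$ separates two members of $G$, so $R_A(s_A)$ depends only on $PX$. Hence $K\cap(z+W)$ is convex.

The statistic $R_G$ is convex, invariant and unchanged when $X$ is replaced by $QX$. It also satisfies

$$R_G(X+Y)\le R_G(X)+\|Y\|_F\le R_G(X)+\sqrt\lambda\,\|Y\Sigma^{-1/2}\|_F.$$

Theorem 1(b) with $\Lambda=\sqrt\lambda$ and $x=r_m(a)$ gives (5). Homogeneous groups have $\Delta_G=0$, so the counting argument of Section S2 gives (4).

An optimal $k$-means partition maximizes the between-cluster sum of squares. That sum is convex in $X$ for every competing partition, and depends only on $PX$ for a partition having $G$ as a cluster. Permutations of $G$ fix this partition and permute the competitors. The same proof therefore applies. ∎

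### S6 Proofs of the propositions

*Proposition 1.* Groups from the first population have $p_G\le\alpha_G$ by construction. Groups from the second have $B_G(s)=0$ and nonnegative thresholds, so $p_G=0$.

The data are bounded, so $B_G(s)=2R_G(s)^2/m+O(1/m)$ uniformly in $s$. The ratio $R_G(s)^2/m$ is the between-group variance. It is a continuous function of the proportions of each value in the two parts. As usual for 2-means, any maximizer cuts between consecutive values. The candidates are as follows.

| Law | Between-group variance of the successive cuts |
|---|---|
| $F$ | $0.810,\ 0.721$ |
| Whole sample: weights $1:18:1:1$ on $-3,0,2,4$ | $0.494,\ 0.859,\ 0.744$ |
| Uniform on $\{2,4\}$ | $1$ |

The thresholds of groups of size proportional to $n$ therefore tend to $2\times0.81$. Since $0.859>0.81$, the root is divided with probability tending to one. Its split differs from $\{X_i\le0\},\{X_i\ge2\}$ in $o_{\mathbb P}(n)$ elements.

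Among splits with $|s|\ge2$, maximizing $B_G(s)$ is the same as minimizing $\sum_gm_gSS_g/(m_g-1)$, where $SS_g$ is the sum of squares within $S_g$. When both parts have size proportional to $n$, moving a point $x$ between them changes this quantity by

$$(x-\bar x_{\rm new})^2-(x-\bar x_{\rm old})^2+O(1/n),$$

where $\bar x_{\rm old}$ and $\bar x_{\rm new}$ are the means of the parts it leaves and joins. The two means tend to $-3/19$ and $3$. So, with probability tending to one, the upper part contains no point at $-3$ and is homogeneous. It has about $2N$ elements, and its empirical law tends to the uniform law on $\{2,4\}$. Since $1>0.81$, it is divided as well. ∎

*Proposition 2.* The pairs with $D_{ij}<-\sqrt{1.8\log n}$ form a random graph with edge probability $n^{-0.9+o(1)}$, which is connected with probability tending to one. In that case every single linkage cluster with at least two elements contains such a pair.

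The expected number of four-element sets with all six $D_{ij}<-\sqrt{1.5\log n}$ is at most $n^4n^{-4.5}\to0$. So, with probability tending to one, the range of the $D_{ij}$ within every cluster of size at least four exceeds $0.1\sqrt{\log n}$.

It remains to show that $T_G$ is at least a positive multiple of this range, with a constant depending only on $m$. The $B_G(s)$ average to zero over each size. Thus $T_G\ge0$, with equality only if they all vanish. In that case the splits of size one show that all row sums of $D$ within $G$ are equal. Given equal row sums, the statistic for the split that isolates $\{i,j\}$ is one and the same strictly decreasing function of $D_{ij}$, so $D$ is constant on $G$. Positive homogeneity and compactness, modulo constant arrays, give the required bound. ∎

## References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

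Chakravarti, P., Balakrishnan, S. and Wasserman, L. (2019). Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566.

Chatterjee, S. (2009). Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Chen, Y. T. and Witten, D. (2023). Selective inference for k-means clustering. *J. Mach. Learn. Res.* 24.

Cybis, G. B., Valk, M. and Lopes, S. R. C. (2018). Clustering and classification problems in genetics through U-statistics. *J. Stat. Comput. Simul.* 88.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.* 119.

Heller, R., Meir, A. and Chatterjee, N. (2019). Post-selection estimation and testing following aggregate association tests. *J. R. Stat. Soc. B* 81.

Kimes, P. K., Liu, Y., Hayes, D. N. and Marron, J. S. (2017). Statistical significance for hierarchical clustering. *Biometrics* 73; arXiv:1411.5259.

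Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika* 95.

Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46.

Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2009). Decomposability of high-dimensional diversity measures: quasi-U-statistics, martingales and nonstandard asymptotics. *J. Multivariate Anal.* 100.

Pollard, D. (1981). Strong consistency of k-means clustering. *Ann. Statist.* 9.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Valk, M. and Cybis, G. (2018). U-statistical inference for hierarchical clustering. arXiv:1805.12179.

Wu, D., Bien, J. and Panigrahi, S. (2025). Hierarchical clustering with confidence. arXiv:2512.06522.

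Yun, Y.-J. and Barber, R. F. (2023). Selective inference for clustering with unknown variance. *Electron. J. Stat.* 17.
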